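# Stochastic Mirror Descent for Sparse Recovery under Growth on the Descent Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of a sparse solution $x_*$ of a smooth convex stochastic problem. The multistage method of Ilandarideva, Bekri, Juditsky and Perchet assumes Reduced Strong Convexity, whose constants fix its penalties in advance. We propose a method which learns the penalty during each stage and needs quadratic growth only on the descent set $\{x:\|x\|\le\|x_*\|\}$. Its error bound is, up to absolute constants, never worse than theirs, and it can be polynomially better in both the linear and the sublinear phase. In a linear regression example the governing parameter drops from $s^{3/2}$ to $s$. The bound holds with high probability under second moments only, loses nothing when minibatches are used, and allows general convex regularizers. In sparse generalized linear regression it also replaces $\ln n$ by the minimax factor $\ln(en/s)$.

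## 1 Introduction

Suppose that a vector $x_*\in\mathbf R^n$ with at most $s\ll n$ nonzero entries is to be estimated from a stream of i.i.d. observations
$$\eta_i=\mathfrak r(\phi_i^Tx_*)+\sigma\xi_i,\qquad i=1,\dots,N,\tag{1}$$
with a nondecreasing activation $\mathfrak r$. If $\mathfrak s'=\mathfrak r$ and $G(x,(\phi,\eta))=\mathfrak s(\phi^Tx)-\eta\,\phi^Tx$, then $x_*$ solves
$$\min_{x\in X}\ \big[g(x)=\mathbf E\,G(x,\omega)\big],\tag{2}$$
and each observation supplies one stochastic gradient.

For general problems (2), Ilandarideva, Bekri, Juditsky and Perchet [1, Theorem 2.1] prove that multistage Composite Stochastic Mirror Descent satisfies, with high probability,
$$\|\widehat x_N-x_*\|\lesssim R\exp\Big\{-\frac{cN}{\nu\,\delta^2\rho s\,(\Theta+t)}\Big\}+\delta^2\rho s\,\sigma_*\sqrt{\frac{\Theta+t}{N}}.\tag{3}$$
Here $R$ bounds the initial error, $\nu$ is a smoothness constant, $\sigma_*$ is a sub-Gaussian noise level, $t$ is the confidence parameter, and $\Theta\asymp\ln n$ for the $\ell_1$-norm. With minibatches the second term is multiplied by $\sqrt\Theta$. The constants $\delta$ and $\rho$ come from the Reduced Strong Convexity (RSC) assumption, and both are inputs of the algorithm.

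For batch estimators, the accuracy of norm minimization is controlled by the growth of the loss on the *descent set*, which consists of the points whose norm is at most $\|x_*\|$ [2]. Projected gradient methods can exploit this growth when $\|x_*\|$ is known [3]. We show that stochastic approximation can exploit it when $\|x_*\|$ is unknown.

**Existing approaches and related works.** The multistage methods of [4, 5] treat nonsmooth objectives and need $N$ of order $s^2\ln n$. Smoothness reduces this to order $s\ln n$ in [1] and in the hard thresholding method of [6]. The latter has since been accelerated [7] and extended to dependent data [8].

The methods of [6–8] allow noise with finite variance, but require Euclidean quadratic growth on all of $X$. In regression this means a nonsingular covariance matrix. Their basic bounds are in expectation, and the median device of [6] gives confidence bounds with $\Theta t$ in place of $\Theta+t$. The online method of [9] assumes sparse eigenvalue bounds and stores an $n\times n$ matrix.

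Each of our stages solves a *simple bilevel* problem: find a near-minimizer of $g$ whose norm does not exceed $\|x_*\|$. Deterministic methods do this by root finding [10, 11]. With both levels stochastic, the method of [12] needs $\widetilde O(\varepsilon^{-2}+\varepsilon'^{-2})$ calls for accuracies $\varepsilon$ and $\varepsilon'$ at the two levels. To match (3), we need to exploit state-dependent noise and to avoid every multiplicative logarithm.

**Principal contributions.** Theorem 2.1 improves (3) in four respects.

1. The product $\delta^2\rho s$ is replaced by the inverse growth constant $A$ on the descent set. RSC implies $A\lesssim\delta^2\rho s$, while there are problems with $\nu\asymp1$ for which all valid RSC constants satisfy $\delta^2\rho s\gtrsim A^{3/2}$.
2. A second-moment condition replaces sub-Gaussian noise and almost sure smoothness.
3. The factor $\sqrt\Theta$ for minibatches disappears.
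4. The regularizer may be a convex function different from the norm. This yields the factor $\ln(en/s)$ in regression.

The new tool is Proposition 2.1. A single run of mirror descent finds the right penalty among $J+1$ candidates, at the cost of adding $\ln(J+2)$ to $\Theta+t$.

Several ingredients are known. Choosing a penalty by the size of the residual is Morozov's discrepancy principle [13]. The search over penalties is a smooth form of probabilistic bisection [14]; in [15], bisection on a logarithmic scale is used to tune step sizes. Learners that share one query point through tilted weights come from MetaGrad [16], and the potential argument follows [17]. Gradient truncation is taken from [18]. Analyzing minibatches through a smooth conjugate function is done, in expectation, in [7, Lemma 1].

**Organization and notation.** Section 2 presents the method and the main theorem, and Section 3 treats regression. Proofs and examples are in the appendices. Throughout, $E$ is a Euclidean space with a norm $\|\cdot\|$ and conjugate norm $\|\cdot\|_*$. The letter $c$ and the symbols $\lesssim,\gtrsim,\asymp$ involve positive absolute constants only.

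## 2 Multistage Stochastic Mirror Descent with a learned penalty

### 2.1 Problem statement

Let $X\subset E$ be closed and convex, and let $g$ be convex and differentiable on $X$ with a minimizer $x_*$. Write $f=g-g(x_*)$. A call to the oracle at $x\in X$ draws a fresh $\omega$ and returns $H(x,\omega)$, with $\mathbf EH(x,\omega)=\nabla g(x)$. As in [1], each $\omega$ is used at one point only.

**Assumption [SN].** For some $\nu>0$, $\sigma_*\ge0$ and all $x\in X$,
$$\|\nabla g(x)\|_*^2\le\nu f(x),\qquad \mathbf E\|H(x,\omega)\|_*^2\le\sigma_*^2+\nu f(x).$$

This is a state-dependent noise condition of the kind used in [6, 7]. It follows from the hypotheses of [1] when their smoothness condition holds on all of $E$, as it does in regression. Indeed, if $G(\cdot,\omega)$ is convex with $\nu_0$-Lipschitz gradient on $E$, then
$$\|\nabla G(x,\omega)-\nabla G(x_*,\omega)\|_*^2\le2\nu_0\big[G(x,\omega)-G(x_*,\omega)-\langle\nabla G(x_*,\omega),x-x_*\rangle\big].$$
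When $\nabla g(x_*)=0$, taking expectations gives [SN] for $H=\nabla G$ with
$$\nu=4\nu_0,\qquad\sigma_*^2=2\,\mathbf E\|\nabla G(x_*,\omega)\|_*^2.\tag{4}$$
All comparisons with [1] refer to this setting.

The complexity of a point is measured by a known convex function $h$ on $X$, scaled to be 1-Lipschitz with respect to $\|\cdot\|$. In [1], $h=\|\cdot\|$. We put
$$h_*=h(x_*),\qquad \mathcal D=\{x\in X:\ h(x)\le h_*\}.$$
The value $h_*$ is unknown.

### 2.2 Stochastic Mirror Descent with a learned penalty

**Proximal setup.** Let $\theta$ be continuous and strongly convex with modulus 1 on the unit ball of $\|\cdot\|$, with $0=\theta(0)\le\theta\le\Theta$. Fix integers $M\ge440^2$, $L\ge1$, $J\ge1$ and $\tau\ge\Theta+\ln(J+1)$, and set $m=M\tau$. In this subsection the problem is normalized so that
$$0\in X,\qquad x_*\in Y:=\{x\in X:\|x\|\le1\},\qquad\nu\le\tfrac1{500},\qquad\sigma_*^2\le L/M.\tag{5}$$

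The *truncated mean* of vectors $\zeta_1,\dots,\zeta_L$ is $L^{-1}\sum_l\zeta_l\,1\{|\zeta_l|\le L\}$. Here $|v|=\|v\|_*$ for $v\in E$, and $|(v,a)|=\max\{\|v\|_*,|a|\}$ for $(v,a)\in E\times\mathbf R$.

The candidate penalties are $\lambda_i=2^i/M$, $i=0,\dots,J$. Each candidate keeps a strongly concave score $S^i$ on $Y$. The potential of the family $S=(S^i)$ is
$$P(S)=\ln\sum_{i=0}^J\exp\Big(\max_{u\in Y}S^i(u)\Big).$$

The method rests on a simple observation. If $f(x)+\kappa[h(x)-h_*]\le\upsilon$ and $f(x)\ge\upsilon$, then $x\in\mathcal D$. We therefore steer the penalty $\kappa$ so that $f$ stays slightly above the optimization error. A pilot run provides a reference point against which $f$ is measured.

**Algorithm 1.**

*Pilot run.* Set $S_0=-\theta$. For $k=1,\dots,m$, let $x_k$ maximize $S_{k-1}$ on $Y$, let $v_k$ be the truncated mean of $L$ oracle answers at $x_k$, and set $S_k(u)=S_{k-1}(u)+\langle v_k,x_k-u\rangle$. Let $\bar x$ be the average of these points.

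*Main run.* Set $S_0^i=-\theta$ for all $i$. For $k=1,\dots,m$ do the following.

1. For a trial penalty $\kappa\in[\lambda_0,\lambda_J]$ put
$$\alpha^i=\frac{\lambda_i}{\lambda_i+\kappa},\qquad\widetilde S^i(u)=S^i_{k-1}(u)+\alpha^i\kappa\,[\ell-h(u)],$$
where the number $\ell$ solves $P(\widetilde S)=P(S_{k-1})$. Let $u^i$ maximize $\widetilde S^i$ on $Y$, and put $w^i=\exp\{\widetilde S^i(u^i)-P(\widetilde S)\}$. Find by bisection a value of $\kappa$ such that
$$\iota:=\sum_iw^i(1-2\alpha^i)\in\big[-\tfrac1{12},\tfrac1{12}\big].\tag{6}$$
The resulting quantities receive the subscript $k$.

2. Set $x_k=\sum_iw_k^i\alpha_k^iu_k^i\big/\sum_iw_k^i\alpha_k^i$.

3. Draw $L$ independent copies of
$$\zeta=\Big(H(x_k,\omega),\ \tfrac12\big\langle H(\bar x+U(x_k-\bar x),\omega'),\,x_k-\bar x\big\rangle\Big),$$
with $U$ uniform on $[0,1]$. Let $(v_k,a_k)$ be their truncated mean minus $(0,440/M)$.

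4. Update
$$S_k^i(u)=\widetilde S_k^i(u)+\alpha_k^i\langle v_k,x_k-u\rangle+(1-2\alpha_k^i)\,a_k.\tag{7}$$

*Output.* Put
$$\beta_k^i=1-\alpha_k^i,\qquad\bar\beta_i=\frac1m\sum_k\beta_k^i,\qquad\widehat x^{\,i}=\frac{\sum_k\beta_k^ix_k}{\sum_k\beta_k^i}.$$
Return $\widehat x=\widehat x^{\,i}$ for the smallest $i$ with $\bar\beta_i\le1/3$. If there is no such $i$, return $\widehat x^{\,J}$.

**Proposition 2.1.** *Assume [SN] and (5). Algorithm 1 is well defined and makes $3M\tau L$ oracle calls. Each iteration needs $O(J^2)$ composite proximal computations. With probability at least $1-(J+2)e^{-\tau}$,*
$$f(\widehat x)\le\frac{15000}{M},\qquad h(\widehat x)\le h_*+450\cdot2^{-J}.$$

No growth condition is needed here. After rescaling to a ball of radius $r$, accuracies $\varepsilon\le\nu r^2$ in $g$ and $\varepsilon'\le r$ in $h$ are reached with probability $1-e^{-t}$ at a cost of order
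$$\Big(\frac{\nu r^2}{\varepsilon}+\frac{\sigma_*^2r^2}{\varepsilon^2}\Big)\Big(\Theta+t+\ln\ln\frac{16r}{\varepsilon'}\Big)$$
calls. Apart from the double logarithm, this is the usual mirror descent bound for minimizing $g$ alone.

### 2.3 Main contribution: a multistage algorithm without Reduced Strong Convexity

We are given $x_0\in X$ and $R\ge\|x_0-x_*\|$.

**Assumption [DG] (descent growth).** There are $A\ge1/\nu$, $\psi\in(0,1]$ and $b\ge0$ such that, for every $x\in X$ with $b\le\|x-x_*\|\le2R$,
$$h(x)-h_*\le\psi\|x-x_*\|\quad\Longrightarrow\quad\|x-x_*\|^2\le Af(x).$$

The slack $b$ accommodates approximate sparsity and need not be known. The margin $\psi$ enters the error bound only through a double logarithm.

For comparison, RSC in [1] requires that for all $\kappa>0$, $\upsilon\ge0$ and $x\in X$,
$$\tfrac12f(x)+\kappa(\|x\|-\|x_*\|)\le\upsilon\quad\Longrightarrow\quad\|x-x_*\|\le\delta\,[\rho s\kappa+\upsilon/\kappa].\tag{8}$$
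As in the proof in [1], we take $\delta\ge1$ and $\nu\rho s\ge1$.

**Lemma 2.1.** *Assume [SN].*

*(i) RSC implies [DG] with $h=\|\cdot\|$, $A=8\delta^2\rho s$, $\psi=1/(2\delta)$ and $b=0$.*

*(ii) Suppose that, for some $A_0\ge1/\nu$,*
$$\|x-x_*\|^2\le A_0f(x)\quad\text{for all }x\in\mathcal D,\tag{9}$$
*and that $\operatorname{dist}(x,\mathcal D)\le\Delta\,[h(x)-h_*]_+$ on $X$ for some $\Delta\ge1$. Then [DG] holds with $A=4A_0$, $\psi^{-1}=\Delta(2+\sqrt{\nu A_0})$ and $b=0$.*

If $h=\|\cdot\|$ and $0\in X$, shrinking $x$ toward the origin gives $\Delta=1$, so (9) is the only requirement. The same argument applies to any norm $h$ with $\|\cdot\|\le\Delta h$. When $X=E$ it also applies to seminorms, such as total variation, by shrinking toward the kernel of $h$.

**Algorithm 2.** Given $A,\psi,\nu,\sigma_*$, a confidence parameter $t\ge1$ and a budget $N$, set
$$M=\lceil3\cdot10^7\nu A\rceil,\qquad J=\lceil\log_2(900/\psi)\rceil,\qquad\tau=\lceil\Theta+t+\ln(J+2)\rceil,\qquad y_0=x_0.$$
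At stage $j=0,1,\dots$ put
$$r_j=2^{-j}R,\qquad\Lambda_j=500\nu r_j,\qquad L_j=\max\{1,\lceil M\sigma_*^2/\Lambda_j^2\rceil\}.$$
Run Algorithm 1 with $L=L_j$ in the variable $(x-y_j)/r_j$, with oracle $H/\Lambda_j$ and regularizer $h/r_j$. Let $y_{j+1}$ be its output in the original variable. Return $\widehat x_N=y_K$, where $K$ is the largest number of stages that fits into the budget.

Stages with $L_j=1$ form the preliminary phase, in which convergence is linear. In the asymptotic phase the batches grow geometrically, and the number of iterations per stage stays fixed.

**Theorem 2.1.** *Assume [SN] and [DG], and let $T=\Theta+t+\ln\ln(16/\psi)$. With probability at least $1-Ke^{-t}$,*
$$\boxed{\ \|\widehat x_N-x_*\|\lesssim R\exp\Big\{-\frac{cN}{\nu AT}\Big\}+A\sigma_*\sqrt{\frac TN}+b.\ }\tag{10}$$
*Each stage has $O(\nu AT)$ iterations, and*
$$K\le\min\Big\{\frac N{\nu AT},\ 1+\Big[\log_2\frac{R\sqrt{N/T}}{A\sigma_*}\Big]_+\Big\}.$$
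*In particular, let $h=\|\cdot\|$ and $0\in X$. Then (9) alone gives (10) with $A=4A_0$, $b=0$ and $T\asymp\Theta+t+\ln\ln(16\nu A_0)$.*

**Remark 2.1 (comparison with [1]).** Theorem 2.1 of [1] assumes $N\gtrsim\nu\delta^2\rho s$ and $t\gtrsim\sqrt{\ln N}$. Under these conditions Lemma 2.1(i) gives $T\asymp\Theta+t$, and $K$ is at most of the order of the stage count in [1]. Thus (10) contains (3), now also for minibatches and for noise with finite variance.

The improvement can be polynomial. Appendix B.2 gives a single problem with $\nu\asymp1$ on which all valid RSC constants satisfy $\delta^2\rho s\gtrsim A_0^{3/2}$, with $A_0$ arbitrarily large.

**Remark 2.2 (costs).** Learning the penalty takes $O(\ln^2(2/\psi))$ proximal computations per iteration and $O(\ln(2/\psi))$ stored vectors. Both are $O(1)$ under RSC with bounded $\delta$. Unlike the method of [7], ours is not accelerated. The numerical constants have not been optimized.

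## 3 Sparse generalized linear regression

### 3.1 Problem setting

Consider model (1) with $X=\mathbf R^n$ and $h=\|\cdot\|_1$. Assume that $\|\phi\|_\infty\le\bar\nu$, $\mathbf E[\xi\mid\phi]=0$ and $\mathbf E\xi^2\le1$. Assume also that the difference quotients of $\mathfrak r$ lie in $[\underline r,\overline r]$, with $\underline r>0$.

The matrix $\Sigma=\mathbf E\phi\phi^T$ may be singular. We require only that, for some $0<\kappa_\Sigma\le\bar\nu^2$,
$$z^T\Sigma z\ge\kappa_\Sigma\|z\|_2^2\quad\text{whenever}\quad\|x_*+z\|_1\le\|x_*\|_1.\tag{11}$$
These $z$ generate a closed polyhedral cone. Hence some such $\kappa_\Sigma$ exists exactly when $x_*$ is the unique solution of $\min\{\|x\|_1:\Sigma x=\Sigma x_*\}$.

### 3.2 Accuracy of the multistage algorithm

Since the norm need not equal $h$, we may adapt it to the sparsity level. Take
$$q=\max\{2,\ln(n/s)\},\qquad p=\frac q{q-1},\qquad\|z\|=n^{1/q}\|z\|_p,\qquad\theta(z)=\frac{q-1}2\|z\|^2.$$
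For $x_0=0$, any $R\ge e\sqrt s\,\|x_*\|_2$ is admissible.

**Proposition 3.1.** *In this setting, let*
$$\chi=\frac{s\,\overline r\,\bar\nu^2}{\underline r\,\kappa_\Sigma},\qquad T=\ln\frac{en}s+t+\ln\ln(16\chi).$$
*With the parameters given in Appendix A.4, Algorithm 2 satisfies, with probability at least $1-Ke^{-t}$,*
$$\|\widehat x_N-x_*\|_1\lesssim R\exp\Big\{-\frac{cN}{\chi T}\Big\}+\frac{\sigma\bar\nu s}{\underline r\,\kappa_\Sigma}\sqrt{\frac TN}.$$
*If $\Sigma\succeq\kappa_\Sigma I$, the double logarithm can be omitted from $T$.*

For well-conditioned normalized designs and $t\lesssim\ln(en/s)$, the second term has the minimax order $\sigma s\sqrt{\ln(en/s)/N}$ [19]. The corresponding result in [1] has $\ln n+t$ under the root, and $\ln n\,(\ln n+t)$ with minibatches.

**Remark 3.1.** Appendix B.3 gives one bounded design and two $s$-sparse signals which differ only in their signs. Both satisfy (11) with $\kappa_\Sigma=1/4$, so a single tuning of Algorithm 2, with $A\asymp s$, handles both. Any RSC constants valid for both have $\delta^2\rho s\ge4s^{3/2}$. For such a tuning, (3) loses a factor $\sqrt s$ in the exponent and in the noise term. The design is singular, so the results of [6–8] do not apply. This compares guarantees; we do not claim lower bounds for those algorithms.

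## Appendix A. Proofs

### A.1 Proof of Proposition 2.1

We use Lemma A.1 below and the following standard fact [20, Lemma 1]. Let $S$ be continuous and strongly concave with modulus 1 on $Y$. Then $v\mapsto\max_{u\in Y}\{S(u)+\langle v,x-u\rangle\}$ has gradient $x-u(v)$, where $u(v)$ is the maximizer. This gradient is 1-Lipschitz from $\|\cdot\|_*$ to $\|\cdot\|$.

**1°. The choice of the penalty.** For fixed $\kappa$, the points $u^i$ do not depend on $\ell$, and $P(\widetilde S)$ is continuous and strictly increasing in $\ell$. It is at most $P(S_{k-1})$ at $\ell=\min_Yh$, and at least $P(S_{k-1})$ at $\ell=\max_Yh$. So $\ell$ exists, is unique, and satisfies $|\ell-h(u)|\le2$ on $Y$. One trial costs $J+1$ proximal computations and the solution of a scalar equation.

We have $\iota\le0$ at $\kappa=\lambda_0$ and $\iota\ge0$ at $\kappa=\lambda_J$. Let a prime denote differentiation in $\ln\kappa$. By the envelope and implicit function theorems,
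$$\big(\max\widetilde S^i\big)'=\alpha^i\kappa\,\big\{\alpha^i[\ell-h(u^i)]+\ell'\big\}.$$
The $w$-average of these derivatives is zero, because $P(\widetilde S)$ is constant. Hence $|\ell'|\le2$, each derivative is at most $4\lambda_J$ in absolute value, and $|\iota'|\le1+8\lambda_J$. Bisection in $\ln\kappa$ therefore achieves (6) in $O(J)$ trials.

Next,
$$\max S^i_{k-1}\ge\widetilde S^i(u^i)-\alpha^i\kappa[\ell-h(u^i)].$$
Exponentiate, sum over $i$, and use $P(\widetilde S)=P(S_{k-1})$. This gives
$$1\ge\sum_iw^ie^{-\alpha^i\kappa[\ell-h(u^i)]}\ge1-\kappa\sum_iw^i\alpha^i[\ell-h(u^i)].$$
The last sum is thus nonnegative, and convexity of $h$ yields
$$h(x_k)\le\ell_k.\tag{12}$$

**2°. The pilot run.** For the pilot iterates put
$$\Phi_k(v)=\max_{u\in Y}\{S_{k-1}(u)+\langle v,x_*-u\rangle\}-\max S_{k-1}.$$
This function is 2-Lipschitz, has a 1-Lipschitz gradient, and satisfies $\nabla\Phi_k(0)=x_*-x_k$. Moreover, $\Phi_k(v_k)$ is the increment of the nonnegative sequence $\max S_k-S_k(x_*)$, which starts at $\theta(x_*)\le\tau$.

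Apply Lemma A.1 with $\mu_k=\nabla g(x_k)$, $d_k=0$ and $V_k=1/M+\nu f(x_k)$. By convexity of $g$, with probability at least $1-e^{-\tau}$,
$$-\tau\le-(1-43\nu)\sum_kf(x_k)+55\tau.$$
Since $\nu\le1/500$, this implies
$$\bar f:=f(\bar x)\le62/M.\tag{13}$$
From now on we condition on the pilot run and assume (13).

**3°. The observations of the main run.** Write $f_k=f(x_k)$. Integrating $\nabla g$ along the segment $[\bar x,x_k]$ shows that the conditional mean of $\zeta$ is
$$\mu_k=\big(\nabla g(x_k),\ \tfrac12(f_k-\bar f)\big).$$
This segment has length at most 2, and $f\le\max\{f_k,\bar f\}$ on it. Set
$$d_k=(0,-440/M),\qquad V_k=2/M+2\nu(f_k+\bar f).$$
By [SN] and (5), $\mathbf E|\zeta|^2\le LV_k$ and $|\mu_k|^2\le\nu\max\{f_k,\bar f\}$. As $|d_k|^2\le1/M$, we also have $|\mu_k+d_k|^2\le V_k$.

The scalar coordinate of $\mu_k+d_k$ equals $f_k/2-\gamma$, where
$$\gamma=\bar f/2+440/M\in[440/M,\ 471/M].$$

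**4°. The increments of the potential.** Let $\Pi_k(v,a)$ be the value of $P(S_k)-P(S_{k-1})$ when $(v,a)$ replaces $(v_k,a_k)$ in (7). The choices of $\ell_k$ and $x_k$ give
$$\Pi_k(0)=0,\qquad\nabla\Pi_k(0)=\Big(\sum_iw_k^i\alpha_k^i(x_k-u_k^i),\ \iota_k\Big)=(0,\iota_k).$$

As a function of $(v,a)$, each $\max S_k^i$ is 3-Lipschitz and has a 1-Lipschitz gradient. Hence $\Pi_k$ is 3-Lipschitz. Hoeffding's lemma states that $\ln\mathbf Ee^Z\le\mathbf EZ+z^2/2$ if $|Z|\le z$. Applying it to the weights at the point $\zeta$ gives
$$\Pi_k(\zeta+\epsilon)\le\Pi_k(\zeta)+\langle\nabla\Pi_k(\zeta),\epsilon\rangle+\big(\tfrac12+\tfrac92\big)|\epsilon|^2.$$
For each $i$, the functions
$$\Phi_k^i(v,a)=\Pi_k(v,a)-\alpha_k^i\langle v,x_k-x_*\rangle-(1-2\alpha_k^i)a$$
therefore satisfy the hypotheses of Lemma A.1.

We have $P(S_m)\ge S_m^i(x_*)$, $P(S_0)=\ln(J+1)$ and $\alpha_k^i\kappa_k=\lambda_i\beta_k^i$. Telescoping, and then using (12) and convexity of $h$, we obtain
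$$\sum_k\Phi_k^i(v_k,a_k)\ge-\tau+\lambda_i\sum_k\beta_k^i(\ell_k-h_*)\ge-\tau+m\lambda_i\bar\beta_i\,[h(\widehat x^{\,i})-h_*].$$

On the other hand, by convexity of $g$ and (6),
$$\begin{aligned}\langle\nabla\Phi_k^i(0),\mu_k+d_k\rangle&\le-\alpha_k^if_k+(\iota_k-1+2\alpha_k^i)\big(\tfrac12f_k-\gamma\big)\\&\le-\tfrac{11}{24}f_k+\gamma\big(2\beta_k^i-\tfrac{11}{12}\big).\end{aligned}$$
Here the two terms containing $\alpha_k^if_k$ cancel, which is the purpose of the last term of (7).

Finally, (13) gives $43\sum_kV_k\le97\tau+\frac{86}{500}\sum_kf_k$. Put $\widehat f=m^{-1}\sum_kf_k$. Apply Lemma A.1 for each $i$, divide by $m=M\tau$, and use $\frac{11}{24}-\frac{86}{500}\ge\frac14$. With probability at least $1-(J+1)e^{-\tau}$, for all $i$,
$$\tfrac14\widehat f+\lambda_i\bar\beta_i\,[h(\widehat x^{\,i})-h_*]\le\gamma\big(2\bar\beta_i-\tfrac{11}{12}\big)+\frac{110}M.\tag{14}$$

**5°. The output.** Take $i=0$ in (14). Since $\lambda_0=1/M$ and $|h-h_*|\le2$ on $Y$,
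$$\widehat f\le\frac4M\Big(\frac{13}{12}\cdot471+112\Big)\le\frac{2500}M.$$
From $\beta_k^i=\kappa_k/(\lambda_i+\kappa_k)$ we see that
$$\bar\beta_0\ge\tfrac12,\qquad\bar\beta_{i+1}\ge\tfrac12\bar\beta_i,\qquad\bar\beta_J\le\tfrac12.$$
The selected index thus has $\bar\beta_i\ge1/6$. By convexity, $f(\widehat x)\le6\widehat f\le15000/M$.

If the selected index has $\bar\beta_i\le1/3$, the right side of (14) is at most $-\gamma/4+110/M\le0$, so $h(\widehat x)\le h_*$. Otherwise $i=J$ and $1/3<\bar\beta_J\le1/2$. The right side is then at most $150/M$, so $h(\widehat x)-h_*\le450\cdot2^{-J}$. ∎

### A.2 A deviation inequality

**Lemma A.1.** *At each step $k=1,\dots,m$, let a function $\Phi_k$, vectors $\mu_k,d_k$ and a number $V_k$ be determined by the past. Let $\widehat\zeta_k$ be the truncated mean of $L$ conditionally i.i.d. vectors $\zeta$ with mean $\mu_k$ and $\mathbf E|\zeta|^2\le LV_k$. Suppose that $|\mu_k+d_k|^2\le V_k$. Suppose also that $\Phi_k$ is differentiable and 6-Lipschitz, that $\Phi_k(0)=0$, and that for all $\zeta,\epsilon$,*
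$$\Phi_k(\zeta+\epsilon)\le\Phi_k(\zeta)+\langle\nabla\Phi_k(\zeta),\epsilon\rangle+5|\epsilon|^2.$$
*Then, with probability at least $1-e^{-\tau}$,*
$$\sum_k\Phi_k(\widehat\zeta_k+d_k)\le\sum_k\big[\langle\nabla\Phi_k(0),\mu_k+d_k\rangle+43V_k\big]+12\tau.$$

**Proof.** Fix $k$ and omit it from the notation. Expectations are conditional on the past. Let $\varrho_l=L^{-1}\zeta_l\,1\{|\zeta_l|\le L\}$ and $\epsilon_l=\varrho_l-\mathbf E\varrho_l$. Then
$$|\epsilon_l|\le2,\qquad\mathbf E|\epsilon_l|^2\le4V/L,\qquad|L\,\mathbf E\varrho_1-\mu|\le\mathbf E|\zeta|^2/L\le V.$$
Put $Z_0=d+L\,\mathbf E\varrho_1$ and $Z_l=Z_{l-1}+\epsilon_l$, so that $Z_L=\widehat\zeta+d$. The starting value satisfies
$$\Phi(Z_0)\le\Phi(\mu+d)+6V\le\langle\nabla\Phi(0),\mu+d\rangle+11V.$$

Given all earlier draws, the increment $W_l=\Phi(Z_l)-\Phi(Z_{l-1})$ satisfies
$$|W_l|\le12,\qquad\mathbf EW_l\le20V/L,\qquad\mathbf EW_l^2\le144V/L.$$
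Since $e^x\le1+x+x^2$ for $|x|\le1$, it follows that $\mathbf E\exp\{(W_l-32V/L)/12\}\le1$. The product of these factors over all $k$ and $l$ has expectation at most 1. By Markov's inequality,
$$\sum_{k,l}W_{kl}\le32\sum_kV_k+12\tau$$
with probability at least $1-e^{-\tau}$. Adding the bounds on the starting values completes the proof. ∎

### A.3 Proof of Theorem 2.1

**1°. One stage halves the error bound.** Suppose that $\|y_j-x_*\|\le r_j$. In the variable $(x-y_j)/r_j$, the oracle $H/\Lambda_j$ is unbiased for the gradient of $g/(\Lambda_jr_j)$. It satisfies [SN] with constants $\nu r_j/\Lambda_j=1/500$ and $\sigma_*^2/\Lambda_j^2\le L_j/M$. So (5) holds.

By Proposition 2.1, with conditional probability at least $1-e^{-t}$,
$$f(y_{j+1})\le\frac{15000\,\Lambda_jr_j}M\le\frac{r_{j+1}^2}A,\qquad h(y_{j+1})-h_*\le\psi r_{j+1}.\tag{15}$$
Assume also that $r_{j+1}\ge b$. If $\|y_{j+1}-x_*\|>r_{j+1}$, then [DG] applies to $y_{j+1}$, because $\|y_{j+1}-x_*\|\le2r_j\le2R$. Together with (15) it gives $\|y_{j+1}-x_*\|\le r_{j+1}$, a contradiction. Hence $\|y_{j+1}-x_*\|\le r_{j+1}$.

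Let $j$ be the largest index not exceeding $K$ with $r_j\ge b$, and take $j=0$ if there is none. By induction, $\|y_j-x_*\|\le r_j$ with probability at least $1-Ke^{-t}$. If $j<K$, then $r_j<2b$, and the remaining stages move the point by at most $2r_j$ in total. In both cases
$$\|\widehat x_N-x_*\|\le\max\{r_K,6b\}.$$

**2°. Counting the oracle calls.** Since $K+1$ stages exceed the budget,
$$N<\sum_{j=0}^K3M\tau L_j\le3M\tau(K+1)+\frac{4M^2\tau\sigma_*^2}{\Lambda_K^2}.$$
One of the two terms on the right exceeds $N/2$. Therefore
$$r_K\le\max\Big\{2R\cdot2^{-N/(6M\tau)},\ \frac{M\sigma_*}{500\nu}\sqrt{\frac{8\tau}N}\Big\}.$$
As $M\asymp\nu A$ and $T\le\tau\lesssim T$, this proves (10).

The bounds on $K$ follow from $3M\tau K\le N$ and, when $K\ge1$, from $3M^2\tau\sigma_*^2/\Lambda_{K-1}^2\le N$. The last assertion of the theorem is Lemma 2.1(ii) with $\Delta=1$. ∎

### A.4 Proof of Proposition 3.1

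**1°. The norm.** For $1<p\le2$, the function $\|z\|_p^2/2$ is strongly convex with modulus $p-1$ with respect to $\|\cdot\|_p$. So $\theta$ is admissible and $\Theta\le q/2$.

Hölder's inequality gives $\|z\|_1\le\|z\|$ and $\|z\|_p\le\|z\|_1^{1-2/q}\|z\|_2^{2/q}$. Since $(n/s)^{1/q}\le e$,
$$\|z\|_1\le\|z\|\le e\max\{\|z\|_1,\ \sqrt s\,\|z\|_2\}.\tag{16}$$
In particular, $h$ is 1-Lipschitz and $\|\phi\|_*\le\bar\nu$. The gradient of $G(\cdot,\omega)$ is therefore $\overline r\bar\nu^2$-Lipschitz. By (4), [SN] holds with $\nu=4\overline r\bar\nu^2$ and $\sigma_*^2=2\sigma^2\bar\nu^2$.

**2°. Growth.** Let $z=x-x_*$. Strong monotonicity of $\mathfrak r$ gives $f(x)\ge\frac12\underline r\,z^T\Sigma z$. Sparsity of $x_*$ gives
$$\|z\|_1\le2\sqrt s\,\|z\|_2+h(x)-h_*.\tag{17}$$
On $\mathcal D$ we thus have $\|z\|\le2e\sqrt s\,\|z\|_2$. By (11), condition (9) holds with $A_0=8e^2s/(\underline r\kappa_\Sigma)$.

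By (16), Lemma 2.1(ii) applies with $\Delta=e\sqrt s$. It gives [DG] with $A=4A_0$, $b=0$ and $\psi^{-1}=e\sqrt s\,(2+\sqrt{\nu A_0})\lesssim\chi$.

Now let $\Sigma\succeq\kappa_\Sigma I$. If $h(x)-h_*\le\|z\|/(2e)$, then (16) and (17) give $\|z\|\le4e\sqrt s\,\|z\|_2$. So [DG] holds with the same $A$ and with $\psi=1/(2e)$.

Theorem 2.1 and (16) yield both claims. ∎

## Appendix B. Properties of the growth condition

### B.1 Proof of Lemma 2.1

Let $z=x-x_*$ and suppose that $h(x)-h_*\le\psi\|z\|$.

(i) Apply (8) with $\upsilon=f(x)/2+\kappa\psi\|z\|$. This gives $\|z\|/2\le\delta[\rho s\kappa+f(x)/(2\kappa)]$. Taking the infimum over $\kappa$ yields $\|z\|^2\le8\delta^2\rho s\,f(x)$.

(ii) Choose $x'\in\mathcal D$ with $d:=\|x-x'\|\le\Delta\psi\|z\|$. By the first inequality of [SN], $\sqrt f$ is Lipschitz with constant $\sqrt\nu/2$. Hence
$$\|z\|\le d+\sqrt{A_0f(x')}\le\sqrt{A_0f(x)}+\big(1+\tfrac12\sqrt{\nu A_0}\big)d\le\sqrt{A_0f(x)}+\tfrac12\|z\|.$$
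This gives $\|z\|^2\le4A_0f(x)$. ∎

### B.2 A polynomial gap on a single problem

Let $X=\mathbf R^2$, $h=\|\cdot\|=\|\cdot\|_1$, $x_*=(1,0)$ and $0<\epsilon\le1/2$. With $z=x-x_*$ and $y=z_1+(1-\epsilon)z_2$, put
$$g(x)=\varphi(y)+\epsilon^2y^2+\epsilon^2(|z_2|-\epsilon)_+^2.$$
Here $\varphi$ is the Huber function which equals $y^2/2$ for $|y|\le2\epsilon^2$ and continues linearly beyond. The function $g$ is convex with a 2-Lipschitz gradient, and $g(x_*)=0$.

On $\mathcal D$ we have $|z_2|\le|z_1|$, so $\|z\|\le2|z_1|$ and $|y|\ge\epsilon|z_1|$. If $|z_1|\le2\epsilon$, then $g(x)\ge\varphi(\epsilon z_1)=\epsilon^2z_1^2/2$. Otherwise $|y|+(|z_2|-\epsilon)_+\ge|z_1|/2$, and $g(x)\ge\epsilon^2z_1^2/8$. Thus (9) holds with $A_0=32/\epsilon^2$.

Suppose now that (8) holds.

- At $z=\epsilon(\epsilon-1,1)$ we have $g=0$, $h-h_*=\epsilon^2$ and $\|z\|\ge\epsilon$. Taking $\upsilon=\kappa\epsilon^2$ and letting $\kappa\to0$ gives $\delta\ge1/\epsilon$.
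- At $x=0$ we have $g\le3\epsilon^2$. Taking $\kappa=3\epsilon^2/2$ and $\upsilon=0$ gives $\delta\rho s\ge2/(3\epsilon^2)$.

Therefore $\delta^2\rho s\ge\frac23\epsilon^{-3}\asymp A_0^{3/2}$.

### B.3 A polynomial gap in linear regression

Let $s$ be even, $n=2s$ and $\epsilon=s^{-1/2}$. Let $Q$ be the orthogonal projector onto $\mathbf 1^\perp\subset\mathbf R^s$. With independent Rademacher $\varrho\in\{\pm1\}$ and $\varrho',\varrho''\in\{\pm1\}^s$, set
$$\phi=\big(Q\varrho'+\varrho\mathbf 1,\ \ Q\varrho''+(1-\epsilon)\varrho\mathbf 1\big).$$
Then $\|\phi\|_\infty\le3$. For $z=(z',z'')$ put $a'=\mathbf 1^Tz'$, $a''=\mathbf 1^Tz''$ and $y=a'+(1-\epsilon)a''$. We have
$$z^T\Sigma z=\|Qz'\|_2^2+\|Qz''\|_2^2+y^2,\qquad\|z\|_2^2=\|Qz'\|_2^2+\|Qz''\|_2^2+\frac{a'^2+a''^2}s.$$

Consider signals $x_*=(\varsigma,0)$ with $\varsigma\in\{\pm1\}^s$. On the descent set, $\varsigma^Tz'+\|z''\|_1\le0$.

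- If $\varsigma=\mathbf 1$, then $|a''|\le|a'|$ and $|y|\ge\epsilon|a'|$. So $(a'^2+a''^2)/s\le2y^2$.
- If $\mathbf 1^T\varsigma=0$, then $a''^2\le s\|Qz'\|_2^2$ and $a'^2\le2y^2+2a''^2$. So $(a'^2+a''^2)/s\le2y^2+3\|Qz'\|_2^2$.

In both cases (11) holds with $\kappa_\Sigma=1/4$.

Suppose that (8) holds in the $\ell_1$-norm for both signals. For the first, $z=((\epsilon-1)\mathbf 1,\mathbf 1)$ has $f=0$, $h-h_*=\epsilon s$ and $\|z\|_1\ge s$. Taking $\upsilon=\kappa\epsilon s$ and letting $\kappa\to0$ gives $\delta\ge\sqrt s$. For the second, $f(0)=s/2$, so the choice $x=0$, $\kappa=1/4$, $\upsilon=0$ gives $\delta\rho\ge4$. Hence $\delta^2\rho s\ge4s^{3/2}$.
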